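# On the existence of the covariance of $X$ in $AX=XB$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a hand-eye calibration is commonly reported as a covariance matrix obtained by first-order propagation. We ask whether the estimate has a covariance at all, when the rotations and translations of $k\ge2$ pairs $(A_i,B_i)$ carry independent nondegenerate Gaussian noise. For the weighted two-stage estimator of Nguyen and Pham, taken as the global minimizer of its cost, the answer is no. At every noise level, its translation exceeds $r$ with probability at least $c/r$, so even its mean does not exist. If rotation and translation are instead fitted simultaneously, this probability is of exact order $r^{-3}$ for $k\ge8$. The covariance then exists and the third moment does not. If the noise-free problem has a unique solution, first-order propagation also gives the leading term of the true covariance for small noise. When the rotation noise is isotropic and truncated at angle $\pi$, these conclusions about moments hold for every $k\ge2$.

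## I. Introduction

A camera fixed to a robot hand is calibrated by recording motions $A_i$ of the hand and $B_i$ of the camera, and solving $A_iX=XB_i$. Nguyen and Pham [1] proposed a covariance-weighted solver for noisy motions, derived first-order formulas for the covariance of its output, and compared them with Monte-Carlo sample covariances.

Both the formulas and the comparison presuppose that the output has a covariance. This paper examines that assumption. Rotations form a compact group, so the question concerns the translation $t$ of $X$.

### Motivations

Existence matters for three reasons.

- A true covariance bounds the probability of violating any tolerance, by Chebyshev's inequality. The covariance of a linearization does not.
- A Monte-Carlo covariance is a valid reference only if it converges.
- Whether to solve for rotation and translation separately is usually seen as a trade between simplicity and accuracy. We show that this choice can decide whether the covariance exists.

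### Related works

Classical solvers find the rotation first and then the translation by linear least squares [2]. The method of [1] keeps the two stages, but also corrects the measured motions, using the uncertainty representation of [3]. Likelihood and Gauss–Helmert methods adjust all parameters together, under various measurement models [4]–[7]. Recent work also certifies global optimality, with the $A_i$ taken as exact [8]. To our knowledge, the uncertainty estimates in this literature are local approximations, and the existence of moments has not been studied.

In statistics, fitting with errors in all variables often destroys moments. This happens for the slope of a line [9] and for the center and radius of a circle [10], [11]. Theorem 1 below follows this pattern, and our coordinate $s=\pm1/|t|$ plays the role of the signed curvature in circle fitting. The exponent in Theorem 3 is the analogue of Kinal's result on two-stage least squares [12]. Theorem 2, our main result, departs from the pattern, because of a symmetry of $AX=XB$ that appears as $|t|\to\infty$.

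### Contribution and organization of the paper

We prove the following bounds on $\Pr(|\hat t|>r)$.

| Estimator | Lower bound, all $k\ge2$ | Matching upper bound holds for |
|---|---|---|
| Weighted, two-stage [1] | $c\,r^{-1}$ | $k\ge4$, on the event that the propagated covariances are bounded |
| Weighted, simultaneous | $c\,r^{-3}$ | $k\ge8$; or truncated isotropic rotation noise and $k\ge3$ (for $k=2$, up to $\log^2r$) |
| Linear least squares [2] | $c\,r^{-(2k-2)}$ | truncated rotation noise, $k\ge2$ |

Section II defines the estimators and introduces coordinates for large translations. Section III derives the tails. Section IV draws the consequences for first-order propagation and Monte-Carlo validation, and Section V concludes.

## II. Background

### A. Formulation and noise model

A *dataset* is a list $D=(A_i,B_i)_{i\le k}$ of rigid motions, with $k\ge2$. It is *solved* by $X=(R,t)$ if, for all $i$,

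$$R_{A_i}R=RR_{B_i},\qquad (R_{A_i}-I)\,t=R\,t_{B_i}-t_{A_i}.\tag{1}$$

Write $[a]$ for the matrix of $b\mapsto a\times b$. Let $\delta\in\mathbb R^{12k}$ have one 3-vector block for each rotation and each translation. The dataset $D\oplus\delta$ is obtained by multiplying each rotation on the left by $\exp[\cdot]$ of its block, and adding to each translation its block. Conversely, $D\ominus m$ is the $\delta$ with $m\oplus\delta=D$ whose rotation blocks have norm at most $\pi$. The sign ambiguity at norm $\pi$ does not affect our costs.

As in [1], the measurements are

$$D=\bar D\oplus\nu,\qquad \nu\sim\mathcal N(0,\Sigma),$$

where $\bar D$ is solved by $\bar X=(\bar R,\bar t)$, and $\Sigma$ is block diagonal with positive definite $3\times3$ blocks. In the *truncated model*, each rotation block of $\nu$ is conditioned to have norm at most $\pi$.

In both models, each measured rotation has a density with respect to Haar measure that is bounded away from zero. In the truncated model it is also bounded above. Our statements hold in both models unless truncation is specified. Positive constants $c,C$ may change from line to line and never depend on $r$.

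### B. The estimators

The *simultaneous estimator* minimizes

$$J_D(m)=\tfrac12\,(D\ominus m)^\top\Sigma^{-1}(D\ominus m)\tag{2}$$

over all pairs $(m,X)$ such that $X$ solves $m$. This is the Gauss–Helmert adjustment of (1).

The *two-stage estimator* [1] first computes a rotation $R^*$ and a covariance $\Sigma_R$. We use only that these are almost surely finite, measurable functions of the measured rotations. It then sets

$$q_i=R^*t_{B_i}-t_{A_i},\qquad \Sigma_{q_i}=\Sigma_{t_{A_i}}+R^*\Sigma_{t_{B_i}}R^{*\top}+[R^*t_{B_i}]\,\Sigma_R\,[R^*t_{B_i}]^\top.\tag{3}$$

Call $(R_{A_i},q_i)_{i\le k}$ a *reduced dataset*, solved by $t$ if $q_i=(R_{A_i}-I)t$ for all $i$. The second stage minimizes (2) over reduced datasets $m$ and their solutions $t$, with covariance blocks $\Sigma_{R_{A_i}}$ and $\Sigma_{q_i}$.

For both estimators, $\hat t$ is the translation of any measurably chosen global minimizer. We set $|\hat t|=\infty$ if the infimum is not attained.

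The *least-squares estimator* minimizes $\sum_i|(R_{A_i}-I)t-q_i|^2$ over $t$.

### C. Coordinates for large translations

Let $n=(0,0,1)$, call vectors orthogonal to $n$ *horizontal*, and let $Z_\theta$ be the rotation by $\theta$ about $n$. For horizontal $\alpha,\zeta$, define

$$G(\alpha)=\exp[n\times\alpha],\qquad z(s,\zeta)=\frac{G(s\zeta)n-n}{s}=\zeta-\frac s2|\zeta|^2n+O(s^2).$$

The function $z$ is smooth through $s=0$.

Consider parameters $P=(U,V,\theta,h,x,y,s)$, where $U,V\in SO(3)$, the $\theta_i,h_i,s$ are real, and the $x_i,y_i$ are horizontal. Put $\zeta_i=y_i-x_i$ and $S_i=G(s\zeta_i)Z_{\theta_i}$. Define the dataset $m(P)$ by

$$\begin{aligned}R_{A_i}&=US_iU^\top,& t_{A_i}&=U(x_i+h_in),\\ R_{B_i}&=VS_iV^\top,& t_{B_i}&=V\big(x_i+h_in+z(s,\zeta_i)\big).\end{aligned}\tag{4}$$

For $s\ne0$, it is solved by $R=UV^\top$ and $t=Un/s$.

Every solved pair $(m,X)$ with $t\neq0$ arises in this way. Choose $U,s$ with $t=Un/s$, and put $V=R^\top U$. Factor $U^\top R_{A_i}U=G(s\zeta_i)Z_{\theta_i}$ with $|s\zeta_i|\le\pi$, and read $x_i,h_i$ from $t_{A_i}$. Comparing an arc with its chord gives

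$$|\zeta_i|\le\tfrac\pi2\,|Rt_{B_i}-t_{A_i}|.\tag{5}$$

At $s=0$ we obtain the *axial* datasets. Their rotations $R_{A_i},R_{B_i}$ turn by the same angle $\theta_i$ about $u=Un$ and $v=Vn$ respectively. Their translations are subject only to $u\cdot t_{A_i}=v\cdot t_{B_i}$.

Let $P^\psi$ be obtained from $P$ by replacing $V$ with $VZ_{-\psi}$ and each $y_i$ with $Z_\psi y_i$. At $s=0$ this leaves the dataset unchanged. It does change the velocity $d_\psi=\partial_s m(P^\psi)|_{s=0}$, whose blocks for $(R_{A_i},t_{A_i},R_{B_i},t_{B_i})$ are

$$\Big(U(n\times\zeta_i^\psi),\ \ 0,\ \ V(n\times Z_{-\psi}\zeta_i^\psi),\ \ -\tfrac12|\zeta_i^\psi|^2v\Big),\qquad \zeta_i^\psi=Z_\psi y_i-x_i.\tag{6}$$

Note that $d_\psi$ is a linear combination of $1$, $\cos\psi$ and $\sin\psi$, with three vector coefficients.

Solvable reduced datasets with $t\ne0$ are parametrized in the same way by $(U,\theta,\zeta,s)$, through $R_{A_i}=US_iU^\top$ and $q_i=Uz(s,\zeta_i)$. There is no angle $\psi$, and the single velocity $d$ has blocks $\big(U(n\times\zeta_i),-\frac12|\zeta_i|^2u\big)$.

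This difference explains the exponents. The best fit can lie near $s=0$ only if the cost is nearly stationary in every direction leading away from $s=0$. That is one condition for the two-stage estimator, and three for the simultaneous one.

## III. Derivation of the tails of $X$

**Theorem 1 (two-stage estimator).** *For every $k\ge2$, $\bar D$ and $\Sigma$,*

$$\Pr(r<|\hat t|<\infty)\ge c/r\qquad(r\ge2).$$

*Hence $\hat t$ has neither a mean nor a covariance. If $k\ge4$, then for every $\Lambda$,*

$$\Pr\big(|\hat t|>r,\ \max_i\|\Sigma_{q_i}\|\le\Lambda\big)\le C_\Lambda/r.$$

**Theorem 2 (simultaneous estimator).** *For every $k\ge2$, $\bar D$ and $\Sigma$,*

$$\Pr(r<|\hat t|<\infty)\ge c/r^3\qquad(r\ge2).$$

*Assume in addition one of the following:*

*(a) $k\ge8$;*

*(b) the model is truncated, and every rotation block of $\Sigma$ is a multiple of $I$.*

*Then $\Pr(|\hat t|>r)\le C/r^3$ if $k\ge3$, and $\Pr(|\hat t|>r)\le C(\log r)^2/r^3$ if $k=2$. In particular, under (a) or (b), the minimum is attained almost surely, and for $p>0$ the moment $\mathbb E|\hat t|^p$ is finite exactly when $p<3$.*

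### A. Lower bounds

**A base point.** Fix a horizontal unit vector $e$. Let $D_0$ have all rotations equal to $Z_{\pi/2}$, with $t_{A_1}=e$, $t_{A_2}=-e$, and all other translations zero. Its reduced version has $q_i=-t_{A_i}$. Both are axial. Neither is solvable, since $(Z_{\pi/2}-I)t$ cannot equal both $e$ and $-e$.

Near $D_0$, write $U=G(\alpha)$, $V=G(\beta)$, $\omega=(\alpha,\beta,\theta,h,x,y)$ and $m(\omega,\psi,s)=m(P^\psi)$. In the reduced problem, take $\omega=(\alpha,\theta,\zeta)$ and omit $\psi$. Let $\omega_0$ correspond to $D_0$. A rotation near a quarter turn determines its oriented axis and angle smoothly. Hence $\omega\mapsto m(\omega,\psi,0)$ is an immersion at $\omega_0$. Denote its tangent space by $T$. We need three facts.

*(i) If $X_j$ solves $m_j$ and $m_j\to D_0$, then eventually $m_j=m(\omega_j,\psi_j,s_j)$, with $\omega_j\to\omega_0$ and $|s_j|=1/|t_j|\to0$.*

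Indeed, $|t_j|\to\infty$ because $D_0$ is unsolvable. Dividing (1) by $|t_j|$ shows that the direction of $t_j$ approaches $\pm n$. We choose the sign of $s_j$ so that $s_jt_j\to n$, and take $U_j=G(\alpha_j)\to I$. The rotation equation then forces $R_j^\top U_jn\to n$, so $R_j^\top U_j=G(\beta_j)Z_{-\psi_j}$ with $\beta_j\to0$. The remaining parameters converge by (4) and (5). The reduced case is the same without $V$.

*(ii) In the simultaneous problem, the three coefficients of $d_\psi$ are linearly independent modulo $T$.*

Take the horizontal part of the difference between the $R_{A_1}$ and $R_{A_2}$ blocks, and likewise for $R_{B_1}$ and $R_{B_2}$. This linear map vanishes on $T$, because $\theta_1=\theta_2$ at $D_0$. By (6), it sends $d_\psi$ to $-2(n\times e,\ n\times Z_{-\psi}e)$. These vectors span three dimensions.

*(iii) In the reduced problem, every vector of $d+T$ has a nonzero translation part.*

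Axial reduced datasets satisfy $u\cdot(q_1+q_2)=0$, and $q_1+q_2=0$ at the base point. So the functional $n\cdot(\delta q_1+\delta q_2)$ vanishes on $T$. It equals $-1$ on $d$.

**Minimizers near the base point.** Put $f(\omega,\psi,s)=J_D(m(\omega,\psi,s))$. When $D=D_0$, its Hessian in $(\omega,s)$ at $(\omega_0,0)$ is the $\Sigma^{-1}$-Gram matrix of $\partial_\omega m$ and $d_\psi$. By (ii) or (iii), this matrix is positive definite for every $\psi$. The Hessian therefore stays uniformly positive definite on a compact convex neighborhood of $(\omega_0,0)$, for all $\psi$ and all $D$ near $D_0$.

The implicit function theorem gives a smooth minimizer $\omega(D)$ of $f$ on $s=0$ in this neighborhood. Let $f_0$ be its value, and let $b_\psi(D)=\partial_sf(\omega(D),\psi,0)$. Strong convexity gives

$$f(\omega,\psi,s)\ge f_0+b_\psi(D)\,s+cs^2.\tag{7}$$

As $D\to D_0$, the global infimum of the cost tends to zero. By (i), for $D$ near $D_0$ every minimizing sequence eventually lies in our neighborhood. If $b_\psi(D)\ne0$ for some $\psi$, the infimum is below $f_0$. It is then attained with $s\neq0$, and (7) shows that every global minimizer satisfies

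$$\frac{c}{\max_\psi|b_\psi(D)|}\le|\hat t|<\infty.\tag{8}$$

Let $\Pi$ be the projection onto the complement of $T$ that is orthogonal for $\Sigma^{-1}$. Linearizing the minimization at $D_0$ gives

$$b_\psi(D_0\oplus\delta)=-\delta^\top\Sigma^{-1}\Pi d_\psi+O(|\delta|^2).\tag{9}$$

**Lower bound in Theorem 2.** By (6), $b_\psi$ is a combination of $1,\cos\psi,\sin\psi$. By (ii) and (9), its coefficients define a submersion into $\mathbb R^3$ that vanishes at $D_0$. So for small $\varepsilon$, the datasets near $D_0$ with $0<\max_\psi|b_\psi|\le\varepsilon$ have volume at least $c\varepsilon^3$. The noise density is bounded below there, and (8) finishes the proof.

**Lower bound in Theorem 1.** Here the weights are random, so we first let them range over the compact set $\mathcal K$ defined by

$$\Sigma_{t_{A_i}}\preceq\Sigma_{q_i}\preceq\big(\|\Sigma_{t_{A_i}}\|+\|\Sigma_{t_{B_i}}\|+1\big)I.$$

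The preceding estimates are uniform on $\mathcal K$. The weights are block diagonal, so (iii) and (9) give $\nabla_qb\ne0$ at the base point, where $b=0$.

By compactness and the implicit function theorem, there is a neighborhood $\mathcal U$ of the base rotations with the following property. For all $(R_{A_i})\in\mathcal U$, all weights in $\mathcal K$ and all small $\varepsilon$, the vectors $q$ near the base point with $0<|b|\le\varepsilon$ have volume at least $c\varepsilon$.

Consider the event that $(R_{A_i})\in\mathcal U$, all $|t_{B_i}|\le1$, and the weights (3) lie in $\mathcal K$. It has positive probability, because for given rotations the last two conditions hold whenever the $t_{B_i}$ are small enough.

Now condition on the rotations and the $t_{B_i}$. This fixes the event and the weights, while $q$ remains Gaussian through the $t_{A_i}$. On the event, its density is uniformly bounded below near the base point. Again (8) finishes the proof. ∎

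### B. Upper bounds

We first treat the simultaneous estimator. Let $w\in\mathbb R^{6k}$ collect the measured translations. Assume $|w|\le L$ with $L\ge1$, and put $\varepsilon=1/r$. The letter $K\geq1$ denotes a bound that is polynomial in $L$ and otherwise depends only on $k$ and $\Sigma$. It may change from line to line.

**Near-minimizers.** Let $J^*$ be the infimum of the cost, and let $\Phi(P)=J_D(m(P))$. By continuity, $\Phi\ge J^*$ everywhere, including at $s=0$.

Comparison with the dataset of identity motions gives $J^*\le CL^2$. Along a minimizing sequence the fitted translations are therefore $O(L)$, and by (5) so are $h,x,y$. If the infimum is not attained, then $|t|\to\infty$ along such a sequence. By compactness, $|\hat t|>r$ thus implies in all cases that

$$\Phi(\hat P)=J^*\quad\text{for some }\hat P\text{ with }|\hat s|\le\varepsilon\text{ and }\hat h,\hat x,\hat y=O(L).$$

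For parameters of this size and bounded increments $\eta$, with $U,V$ perturbed by exponentials, Taylor's formula gives

$$\Phi(P+\eta)\le\Phi(P)+\ell_P(\eta)+K|\eta|^2,\qquad \ell_P=\nabla J_D\cdot dm.\tag{10}$$

This remains true when a residual angle reaches $\pi$. There we continue the logarithm smoothly and compute $\nabla J_D$ from that branch. The principal logarithm is the continued one times a scalar of modulus at most 1, so the true cost can only be smaller.

Since $\Phi\ge J^*$, inequality (10) has two consequences.

- We have $\ell_{\hat P}=0$, so $\Phi\le J^*+K\varepsilon^2$ within distance $O(\varepsilon)$ of $\hat P$.
- If $\Phi(P)\le J^*+K\varepsilon^2$, then $\|\ell_P\|\le K\varepsilon$, as one sees by taking $|\eta|=\varepsilon$.

**Axial fits.** Fix axes $u,v$, frames $U,V$ for them, and angles $\theta$. Let $F(u,v,\theta)$ be the least cost of an axial dataset with these axes and angles. Its translations are the weighted projections of the measured ones onto the constraint $u\cdot t_{A_i}=v\cdot t_{B_i}$. With Lagrange multipliers $\mu_i$, the measured translations are

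$$t_{A_i}=U(x_i+h_in)+\mu_i\Sigma_{t_{A_i}}u,\qquad t_{B_i}=V(y_i+h_in)-\mu_i\Sigma_{t_{B_i}}v.$$

This is a linear change of variables $w\leftrightarrow(x,y,h,\mu)$. It and its inverse are uniformly bounded, and it involves neither $\theta$ nor the measured rotations.

At this fit, the translation blocks of $\nabla J_D$ are $-\mu_iu$ and $\mu_iv$. Define horizontal vectors $g_i,g_i'$ as follows. The $R_{A_i}$ block of $\nabla J_D$ has scalar product $g_i\cdot\alpha$ with $U(n\times\alpha)$, and the $R_{B_i}$ block has scalar product $g_i'\cdot\alpha$ with $V(n\times\alpha)$. These vectors are bounded and do not depend on $w$.

Differentiate (4) along the tilts $U\mapsto UG(\alpha)$ and $V\mapsto VG(\beta)$, and use (6). The three resulting derivatives of the cost are

$$\begin{aligned}&\textstyle\sum_i\big(g_i\cdot(I-Z_{\theta_i})\alpha+\mu_i\,\alpha\cdot x_i\big),\\ &\textstyle\sum_i\big(g_i'\cdot(I-Z_{\theta_i})\beta-\mu_i\,\beta\cdot y_i\big),\\ &\textstyle\sum_i\big((g_i+Z_\psi g_i')\cdot\zeta_i^\psi-\frac12\mu_i|\zeta_i^\psi|^2\big).\end{aligned}\tag{11}$$

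Let $Y\in\mathbb R^7$ list the coefficients of $\alpha$, of $\beta$, and of $1,\cos\psi,\sin\psi$ in (11). The second consequence of (10), applied at every $P^\psi$, gives

$$F(u,v,\theta)\le J^*+K\varepsilon^2\quad\Longrightarrow\quad|Y|\le K\varepsilon.\tag{12}$$

By the first consequence, if $|\hat t|>r$ then the hypothesis of (12) holds for all $(u,v,\theta)$ within $\varepsilon$ of $(\hat u,\hat v,\hat\theta)$.

**Lemma.** *Consider the set where $|Y|\le\varepsilon$ and all $|x_i|,|y_i|,|\mu_i|\le1$, for any $\varepsilon>0$. The constants below depend only on $k$.*

*(a) If $k\ge8$, then for any fixed $\theta,g,g'$, its volume in $(x,y,\mu)$ is at most $C\varepsilon^7$.*

*(b) If the $\theta_i\in[-\pi,\pi]$ and the $g_i,g_i'$ in the unit disc vary as well, its total volume is at most $C\varepsilon^7$ for $k\ge3$, and at most $C\varepsilon^7\log^2(2+1/\varepsilon)$ for $k=2$.*

The proof is in the Appendix. If $x,y,\mu$ are given degree 1 and $g,g'$ degree 2, each component of $Y$ is homogeneous. By rescaling, the lemma holds for variables of size $O(L)$, with $K$ in place of $C$.

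**Upper bound in Theorem 2(a).** Fix the measured rotations. The cost $F$ is a rotation term plus a translation term, and only the former involves $\theta$. We can therefore choose a minimizing $\theta=\theta(u,v)$ that does not depend on $w$.

If $|\hat t|>r$, then $\min_\theta F\le J^*+K\varepsilon^2$ on a set of $(u,v)\in S^2\times S^2$ of measure at least $c\varepsilon^4$. For each fixed $(u,v)$, the set of $w$ satisfying this inequality has volume at most $K\varepsilon^7$, by (12) and part (a) of the lemma. Fubini's theorem gives

$$\operatorname{vol}\{|w|\le L,\ |\hat t|>r\}\le K\varepsilon^3,\tag{13}$$

uniformly in the measured rotations. The density of $w$ on the shell $L-1\le|w|\le L$ is at most $C\exp(-cL^2)$. Summing over integers $L$ proves the bound.

**Upper bound in Theorem 2(b).** We now integrate over the measured rotations too. Fix $(u,v,\theta)$. By isotropy, each rotation block of $\nabla J_D$ is a constant multiple of the corresponding residual logarithm. These blocks can thus serve as coordinates for the measured rotations, and Haar measure has bounded density in them.

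The derivative of the cost in $\theta_i$ is the $u$-component of the $R_{A_i}$ block plus the $v$-component of the $R_{B_i}$ block. Under the hypothesis of (12), each of these $k$ sums has modulus at most $K\varepsilon$. This confines the axial components to a set of volume $K\varepsilon^k$. The other components are $g_i,g_i'$, up to isometries.

By part (b) of the lemma, the set of $(u,v,\theta,D)$ satisfying the hypothesis of (12) has measure at most $K\varepsilon^{k+7}$. Each $D$ with $|\hat t|>r$ accounts for a set of $(u,v,\theta)$ of measure at least $c\varepsilon^{k+4}$. So (13) holds for the joint volume in rotations and translations. When $k=2$, both upper estimates carry the extra factor $\log^2(2+1/\varepsilon)$. The rotation densities are bounded, and summing over shells completes the proof of Theorem 2. ∎

**Upper bound in Theorem 1.** Condition on the rotations and the $t_{B_i}$, with $\Sigma_{t_{A_i}}\preceq\Sigma_{q_i}\preceq\Lambda I$. We repeat case (a) with $q$ in place of $w$ and a single axis $u$, letting $K$ depend on $\Lambda$.

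The axial fit has $q_i=U\zeta_i+\mu_i\Sigma_{q_i}u$, and (11) becomes

$$\textstyle\sum_i\big(g_i\cdot(I-Z_{\theta_i})\alpha+\mu_i\,\alpha\cdot\zeta_i\big),\qquad \sum_i\big(g_i\cdot\zeta_i+\frac12\mu_i|\zeta_i|^2\big).\tag{14}$$

There are now three coefficients. For $k\ge4$, the Appendix shows that they are all at most $K\varepsilon$ only on a set of volume $K\varepsilon^3$. An $\varepsilon$-ball of axes has measure at least $c\varepsilon^2$, so Fubini's theorem gives

$$\operatorname{vol}\{|q|\le L,\ |\hat t|>r\}\le K\varepsilon.$$

Conditionally, $q$ is Gaussian with a fixed covariance and a mean of size $O(1+\max_i|t_{B_i}|)$. Summing over shells bounds the conditional probability by $\varepsilon$ times a polynomial in $\max_i|t_{B_i}|$. Taking expectations completes the proof of Theorem 1. ∎

### C. Comparison with least squares

Call an estimator *origin-independent* if replacing every $t_{A_i}$ by $t_{A_i}+(I-R_{A_i})a$ replaces $\hat t$ by $\hat t+a$. This is the effect of moving the origin of the hand frame. The least-squares estimator has this property.

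**Theorem 3.** *Every origin-independent estimator satisfies $\Pr(|\hat t|>r)\ge c\,r^{-(2k-2)}$ for $r\ge2$, so none has a covariance when $k=2$. In the truncated model, the least-squares estimator satisfies the matching upper bound, and has a covariance exactly when $k\ge3$.*

*Proof.* Let $W$ stack the matrices $I-R_{A_i}$, and let $\gamma$ be its least singular value, which is almost surely positive. Each of $R_{A_2},\dots,R_{A_k}$ moves the axis of $R_{A_1}$ by at most $\varepsilon/\sqrt k$ with probability at least $c\varepsilon^2$. Hence $\Pr(\gamma\le\varepsilon)\ge c\varepsilon^{2k-2}$ for $\varepsilon\le1$.

Write $(t_{A_i})_i=Wa+a'$ with $a'\perp\operatorname{range}W$, and condition on the rotations, the $t_{B_i}$ and $a'$. Then $\hat t-a$ is constant, and $Wa$ is Gaussian with covariance at least $cI$ on the range of $W$. So one component of $\hat t$ is Gaussian with standard deviation at least $c/\gamma$. When $\gamma\le1/r$, its modulus exceeds $r$ with probability at least $c$. This proves the lower bound.

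For the upper bound, take an $\varepsilon$-net of $S^2$ with at most $C\varepsilon^{-2}$ points. If $\gamma\le\varepsilon$, some net point is moved by at most $3\varepsilon$ by every $R_{A_i}$. With bounded densities, this has probability at most $C\varepsilon^{2k-2}$. Finally, least squares gives $|\hat t|\le\sqrt2\,|w|/\gamma$, where $w$ is Gaussian and independent of $\gamma$. ∎

## IV. Consequences for covariance estimation

### A. First-order propagation

Replace $\Sigma$ by $\lambda\Sigma$, which leaves the simultaneous estimator unchanged as a function of the data. Let $\xi\in\mathbb R^6$ be its error, consisting of the rotation vector of $\hat R\bar R^\top$ and of $\hat t-\bar t$.

Linearizing (1) at the truth gives $H_i\xi+N_i\delta_i=0$, where $\delta_i$ perturbs $(R_{A_i},t_{A_i},R_{B_i},t_{B_i})$ and

$$H_i=\begin{bmatrix}\bar R_{A_i}-I&0\\ [\bar R\bar t_{B_i}]&\bar R_{A_i}-I\end{bmatrix},\qquad N_i=\begin{bmatrix}I&0&-\bar R&0\\ -[\bar R_{A_i}\bar t]&I&0&-\bar R\end{bmatrix}.$$

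With $\Sigma_i$ the $12\times12$ block of pair $i$, the usual Gauss–Helmert approximation of the covariance is $\lambda\Gamma$, where

$$\Gamma=\Big(\sum_iH_i^\top(N_i\Sigma_iN_i^\top)^{-1}H_i\Big)^{-1}.$$

**Theorem 4.** *Assume (a) or (b) of Theorem 2, and that $\bar X$ is the only solution of $\bar D$. As $\lambda\to0$, the simultaneous estimator satisfies*

$$\mathbb E\,\xi=O(\lambda),\qquad \operatorname{Cov}(\xi)=\lambda\Gamma+O(\lambda^2).$$

*Proof.* Uniqueness implies that the $\bar R_{A_i}$ have no common nonzero fixed vector. So the stacked $H_i$ are injective, and $(X,(B_i))\mapsto(XB_iX^{-1},B_i)_i$ is an immersion at the truth.

As $\nu\to0$, every solvable $m$ with $J_D(m)\le J_D(\bar D)$ tends to $\bar D$. Its solutions stay bounded by (1), and hence tend to $\bar X$. By the implicit function theorem, $\xi$ is therefore a smooth function of $\nu$ on some ball $|\nu|\le\nu_0$.

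Its linear part minimizes

$$\sum_i(H_i\xi+N_i\nu_i)^\top(N_i\Sigma_iN_i^\top)^{-1}(H_i\xi+N_i\nu_i),$$

and has covariance $\lambda\Gamma$ under $\mathcal N(0,\lambda\Sigma)$. Odd terms in $\nu$ integrate to zero on the ball, and restriction or truncation changes Gaussian moments by $O(\exp(-c/\lambda))$. The ball thus contributes $O(\lambda)$ to $\mathbb E\xi$ and $\lambda\Gamma+O(\lambda^2)$ to $\mathbb E\xi\xi^\top$.

It remains to control the complement of the ball, which has probability at most $C\exp(-c/\lambda)$. The volume bound (13) does not involve $\lambda$. For $\lambda\le1$, the densities integrated against it are at most $C\lambda^{-6k}\exp(-cL^2)$ on shell $L$. Hence $\mathbb E|\xi|^{5/2}\le C\lambda^{-6k}$. By Hölder's inequality, the complement contributes less than any power of $\lambda$ to the first two moments. ∎

### B. Monte-Carlo validation

The reference used in [1] is the sample matrix $\Sigma_t^{\rm MC}=\frac1M\sum_j(\hat t_j-\bar t)(\hat t_j-\bar t)^\top$, computed from $M$ independent simulated datasets.

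For the two-stage estimator, its trace tends to infinity almost surely, by the strong law of large numbers. The trace is also at least $M^{-1}\max_j|\hat t_j-\bar t|^2$, so Theorem 1 gives, for every $\eta>0$,

$$\liminf_{M\to\infty}\Pr\big(\operatorname{tr}\Sigma_t^{\rm MC}\ge\eta M\big)\ge1-\exp(-c/\sqrt\eta).$$

For the simultaneous estimator under (a) or (b), the sample matrix converges almost surely, although the terms of its trace have infinite variance.

These results do not say that large errors are frequent. Our lower-bound constants contain the noise density near $D_0$, which is exponentially small in $1/\lambda$. There is thus no conflict with the good agreement reported in [1] for $M=1000$ and small noise. That agreement, however, cannot persist as $M\to\infty$ for the exact minimizer.

## V. Conclusion

Whether $X$ has a covariance depends on how $AX=XB$ is solved. The weighted two-stage fit has no mean. The simultaneous fit retains a free rotation about the common axis at infinity. Under the conditions of Theorem 2, this freedom raises the tail exponent to 3, which is enough for the covariance to exist and for first-order propagation to approximate it.

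Our results concern global minimizers, rather than the iterates of a particular algorithm, and they require noise on both $A$ and $B$. For $2\le k\le7$ with anisotropic or untruncated rotation noise, we have shown that the simultaneous estimator has no third moment, but the finiteness of its second moment remains open. We also leave open the sharpness of the logarithmic factor at $k=2$, and the case of correlated rotation and translation noise.

## Appendix: Proof of the lemma

We draw the variables independently, from laws whose densities are bounded below on the region of interest. Each $(x_i,y_i)$ is uniform in the ball of radius $\sqrt2$, and each $\mu_i$ is standard Gaussian. In part (b), $g_i,g_i'$ are also standard Gaussian and $\theta_i$ is uniform.

It suffices to bound $\Pr(|Y|\le\varepsilon)$. We use Esseen's inequality [13]: a random vector $Y\in\mathbb R^d$ with characteristic function $\varphi$ satisfies

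$$\Pr(|Y|\le\varepsilon)\le C_d\,\varepsilon^d\int_{|\tau|\le1/\varepsilon}|\varphi(\tau)|\,d\tau.\tag{15}$$

Here $Y=\sum_iY_i$ has independent terms, so $\varphi=\prod_i\varphi_i$.

Every functional $\tau\cdot Y$ can be written as the sum of:

- the first line of (11) at $\alpha=\sigma_++\sigma_-$;
- the second line at $\beta=Z_{-\psi}(\sigma_+-\sigma_-)$;
- $\kappa_+$ times the third line at $\psi$, and $\kappa_-$ times the third line at $\psi+\pi$.

Indeed, the last three coordinates of $\tau$ are then $\kappa_++\kappa_-$, $(\kappa_+-\kappa_-)\cos\psi$ and $(\kappa_+-\kappa_-)\sin\psi$. Thus $|\tau|$ is comparable to $\sum_\pm(|\sigma_\pm|+|\kappa_\pm|)$, and

$$d\tau= C\,|\kappa_+-\kappa_-|\;d\kappa_+\,d\kappa_-\,d\psi\,d\sigma_+\,d\sigma_-.$$

Drop the index $i$, and put $\zeta_\pm=\pm Z_\psi y-x$ and $g_\pm=g\pm Z_\psi g'$. Substitution in (11) gives

$$\tau\cdot Y_i=\sum_\pm g_\pm\cdot a_\pm-\mu Q,$$

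where

$$a_\pm=\kappa_\pm\zeta_\pm+(I-Z_\theta)\sigma_\pm,\qquad Q=\sum_\pm\big(\sigma_\pm\cdot\zeta_\pm+\tfrac12\kappa_\pm|\zeta_\pm|^2\big).$$

Both changes of variables are $\sqrt2$ times an isometry. In particular, $(\zeta_+,\zeta_-)$ is uniform in the ball of radius 2.

*Part (a).* Averaging over $\mu$ gives $|\varphi_i|\le\mathbb E\exp(-Q^2/2)$.

Consider the part of the disc $|\zeta|\le2$ where $\sigma\cdot\zeta+\frac12\kappa|\zeta|^2$ lies in a given unit interval. If $|\sigma|\le4|\kappa|$, it is contained in an annulus of area $2\pi/|\kappa|$. Otherwise the function has slope at least $|\sigma|/2$ in the direction of $\sigma$. In both cases its area is at most $C/(|\sigma|+|\kappa|)$.

Apply this to the sign with the larger $|\sigma_\pm|+|\kappa_\pm|$, and sum over unit intervals. We obtain

$$|\varphi_i(\tau)|\le C/(1+|\tau|).$$

The product is integrable on $\mathbb R^7$ when $k\ge8$, and (15) proves (a).

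For (14), draw $\zeta_i$ uniformly in the disc. The coefficient of $\mu_i$ again has the form $\sigma\cdot\zeta_i+\frac12\kappa|\zeta_i|^2$, now with $\tau=(\sigma,\kappa)\in\mathbb R^3$. The same bound holds, and the product is integrable when $k\ge4$. This gives the volume bound $C\varepsilon^3$, which rescales as before.

*Part (b).* Averaging also over $g_\pm$ gives

$$|\varphi_i|\le\mathbb E\exp\big(-|a_+|^2-|a_-|^2-Q^2/2\big).$$

Put $p_\pm=1+|\kappa_\pm|$ and $\rho=\max_\pm|\sigma_\pm|/p_\pm$. We claim that

$$|\varphi_i(\tau)|\le C\,(p_+p_-)^{-2}(1+\rho)^{-2}.\tag{16}$$

Integrating $\exp(-|a_\pm|^2)$ over the disc $|\zeta_\pm|\le2$ gives at most $Cp_\pm^{-2}$. This proves (16) when $\rho\le4$.

Otherwise, say $\rho=|\sigma_+|/p_+>4$. Then $|a_+|\ge2p_+(\rho|\sin(\theta/2)|-1)$. So $\exp(-|a_+|^2/2)$ is bounded by a function of $\theta$ alone, whose integral is at most $C/\rho$.

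In the other factor $\exp(-|a_+|^2/2)$, keep only the component of $a_+$ orthogonal to $\sigma_+$. We then integrate in three steps:

- over $\zeta_+$ along $\sigma_+$, where $Q$ has slope at least $|\sigma_+|/2$, which gives $C/(p_+\rho)$;
- over $\zeta_+$ across $\sigma_+$, which gives $C/p_+$;
- over $\zeta_-$, which gives $Cp_-^{-2}$.

Multiplying the four factors proves (16).

Finally, substitute $\sigma_\pm=p_\pm\chi_\pm$, with $\chi=(\chi_+,\chi_-)\in\mathbb R^4$. The integral in (15) is at most

$$C\int\frac{p_++p_-}{(p_+p_-)^{2k-2}}\,d\kappa_+\,d\kappa_-\ \int\frac{d\chi}{(1+|\chi|)^{2k}},$$

with all variables bounded by $C/\varepsilon$. Both factors are bounded when $k\ge3$, and each is $O(\log(2+1/\varepsilon))$ when $k=2$. ∎

## References

[1] H. Nguyen and Q.-C. Pham, "On the covariance of X in AX = XB," arXiv:1706.03498, 2017.

[2] F. C. Park and B. J. Martin, "Robot sensor calibration: solving AX = XB on the Euclidean group," *IEEE Trans. Robot. Autom.*, vol. 10, 1994.

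[3] T. D. Barfoot and P. T. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robot.*, vol. 30, 2014.

[4] K. Huang and C. Stachniss, "Extrinsic multi-sensor calibration for mobile robots using the Gauss–Helmert model," *Proc. IROS*, 2017.

[5] J. Ha, "Probabilistic framework for hand–eye and robot–world calibration AX = YB," *IEEE Trans. Robot.*, vol. 39, 2023.

[6] M. Ulrich and M. Hillemann, "Uncertainty-aware hand–eye calibration," *IEEE Trans. Robot.*, vol. 40, 2024.

[7] M. Čolaković-Bencerić et al., "Multiscale and uncertainty-aware targetless hand-eye calibration via the Gauss–Helmert model," *IEEE Trans. Robot.*, 2025.

[8] E. Wise et al., "A certifiably correct algorithm for generalized robot-world and hand-eye calibration," arXiv:2507.23045, 2025.

[9] T. W. Anderson, "Estimation of linear functional relationships: approximate distributions and connections with simultaneous equations in econometrics," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

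[10] N. Chernov, "Fitting circles to scattered data: parameter estimates have no moments," *Metrika*, vol. 73, 2011; arXiv:0907.0429.

[11] A. Al-Sharadqah, N. Chernov and Q. Huang, "Errors-in-variables regression and the problem of moments," *Braz. J. Probab. Stat.*, vol. 27, pp. 401–415, 2013.

[12] T. W. Kinal, "The existence of moments of k-class estimators," *Econometrica*, vol. 48, 1980.

[13] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, 1966. See also T. Tao and V. Vu, *Additive Combinatorics*, Cambridge Univ. Press, 2006, Ch. 7.
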